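# Second-order asymptotics of least trimmed squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator is asymptotically normal, but the sample size needed to see its asymptotic variance differs greatly between error distributions. We derive the next term of its distribution in linear regression with symmetric unimodal errors. The total variation distance to the normal limit is $O(1/n)$, and we obtain the Edgeworth term of that order. It contains a contribution from the competition among subsets that differ in a few observations near the trimming boundary. For location with 50% trimming, the variance equals its asymptotic value times $1-D/n+o(1/n)$, where $86<D<104$ for normal errors and $|D|<2$ for double exponential errors.

*Keywords:* Edgeworth expansion, least trimmed squares, robust estimation, small-sample variance

*JEL codes:* C13, C20

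## 1 Introduction

High breakdown-point estimators pay for their robustness with variance, and the price is usually read off a limit theorem. For the least trimmed squares (LTS) estimator of Rousseeuw (1984), Čížek (2004) derives the asymptotic variance in regression and proposes it as a guide to the amount of trimming. He also records an observation of Hawkins and Olive (1999). With half of a location sample trimmed, this variance is accurate from about thirty double exponential observations, but only from several hundred normal ones. We ask what quantity governs this difference.

The distribution theory of LTS known to us is of first order (Butler, 1982; Čížek, 2004; Víšek, 2006; Berenguer-Rico, Johansen, and Nielsen, 2023), and small-sample corrections have been obtained by simulation (Pison, Van Aelst, and Willems, 2002). Higher-order expansions exist for smooth estimating equations (Bhattacharya and Ghosh, 1978) and for monotone scores (Ruckdeschel, 2010). The closest result for a discontinuous score concerns regression quantiles. Their linear representation has an error of order $n^{-1/4}$, yet Portnoy (2012) obtains a normal approximation of order $n^{-1/2}\log^{3/2}n$ from their exact density. That density rests on convexity, which makes every solution of the first-order condition optimal. The LTS score is discontinuous and its objective function is not convex.

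We prove an Edgeworth expansion for the exact LTS estimator, in total variation and with remainder $o(1/n)$. As in Skovgaard (1990) and Almudevar, Field, and Robinson (2000), we start from the intensity of the solutions of the normal equations and tilt it exponentially. The main difficulty is that a solution close to the true parameter is the global minimizer with a probability that does not tend to one. We reduce this probability to a problem about Poisson points, evaluate it as a determinant, and find its response to small perturbations. The resulting expansion is explicit apart from one matrix, which we bound closely enough in the location model to account for the observation above.

Section 2 gives the assumptions and a local description of LTS. The Poisson problem is treated in Section 3 and the expansions in Section 4. All proofs are in the Appendix.

## 2 Least trimmed squares in linear regression

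Let $y_i=x_i^T\beta^0+\varepsilon_i$, $i=1,\dots,n$, with $\beta^0\in\mathbb R^p$ and $p$ fixed. Put $r_i(b)=y_i-x_i^Tb$. The LTS estimator $\hat\beta_n$ is any measurable minimizer of
$$S_n(b)=\sum_{i=1}^h r_{[i]}^2(b),$$
the sum of the $h$ smallest squared residuals. We take $h=\lambda n+O(1)$ with $\frac12\le\lambda<1$, and write $T_n=\sqrt n(\hat\beta_n-\beta^0)$.

### 2.1 Assumptions

Let $f$ be the error density and $q_u$ the $u$-quantile of $|\varepsilon|$. Define
$$C_u=u-2q_uf(q_u),\qquad \sigma_u^2=\mathsf E\,\varepsilon^2\mathbf 1(|\varepsilon|\le q_u),\qquad V_u=\sigma_u^2/C_u^2 .$$
The subscript is dropped when $u=\lambda$.

**Assumptions D**

**D1** The $x_i$ are i.i.d., have moments of all orders, and satisfy $\mathsf E\,xx^T=I$.

**D2** The $\varepsilon_i$ are i.i.d. and independent of the regressors. The density $f$ is bounded, even, and nonincreasing on $[0,\infty)$.

**D3** The density $f$ is infinitely differentiable near $q$, and $C>0$.

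By affine equivariance, any nonsingular $\mathsf E\,xx^T$ reduces to $I$. Intercepts and discrete regressors are allowed, and the location model is the case $x\equiv1$. Under D2, the condition $C>0$ only excludes densities that are constant on $(0,q)$. The first-order limit of $T_n$ is $N(0,VI)$. We shall also need
$$\rho=\frac{2qf(q)}{\lambda}\in(0,1),\qquad \omega=\frac{\rho}{1-\rho},\qquad \Omega=\mathsf E\,(|x|^2-p)\,xx^T .$$

### 2.2 Alternative definition

For a set $H$ of $h$ observations, let $X_H$ be its design matrix, $b_H$ its least squares fit, and $RSS(H)$ its residual sum of squares. Call $H$ a *candidate* if $X_H$ has rank $p$, the numbers $|r_i(b_H)|$ are distinct, and the $h$ smallest of them are those in $H$. Candidates are fixed points of the concentration step of Rousseeuw and Van Driessen (2006).

A candidate is *$m$-stable* if $RSS$ cannot be lowered by exchanging some of its $m$ worst-fitted members for equally many of the $m$ best-fitted non-members. Single exchanges were used by Hawkins (1994).

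**Lemma 2.1** *Let Assumptions D hold, and let $m=\lceil n^{\epsilon_0}\rceil$ with a sufficiently small fixed $\epsilon_0>0$. With probability $1-O(n^{-K})$ for every $K$, exactly one $m$-stable candidate $H$ satisfies $|b_H-\beta^0|\le m/\sqrt n$, and $b_H$ is the unique minimizer of $S_n$.*

*Proof:* See Appendix A. □

## 3 Exchanges at the trimming boundary

Near the trimming boundary, absolute residuals are spaced at distances of order $1/n$. An exchange of a few observations therefore costs $O(1/n)$, and refitting gains an amount of the same order. The limit of this comparison is as follows.

Let $0=a_1<a_2<\dots$ and $0<a_1'<a_2'<\dots$, where $a_1'$ and all increments are independent standard exponential variables. They represent the distances of retained and trimmed residuals from the boundary. Attach to them independent marks $z_i,z_j'\in\mathbb R^p$ with law $\nu$.

An *exchange* is a pair of nonempty finite index sets $\mathcal A,\mathcal B$ of equal size. For a positive definite matrix $J$, write $\|z\|_J^2=z^TJz$. Let $\mathcal E$ be the event that every exchange satisfies
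$$\sum_{i\in\mathcal A}a_i+\sum_{j\in\mathcal B}a_j'\ \ge\ \frac12\Big\|\sum_{j\in\mathcal B}z_j'-\sum_{i\in\mathcal A}z_i\Big\|_J^2 .\tag{1}$$
Let $\mathcal E_m$ be the same event with $\mathcal A,\mathcal B\subset\{1,\dots,m\}$.

**Theorem 3.1** *Let $\nu$ have all moments and covariance matrix $\Sigma$, and let $J^{-1}-\Sigma$ be positive definite. Then*
$$P(\mathcal E)=\det(I-J\Sigma).$$

*Proof:* See Appendix B. □

The closest earlier formula we know is one-dimensional. It is the probability that neighbouring particles in a sticky Poisson gas have not merged (Vysotsky, 2008, Lemma 2).

For LTS, $J=\rho I$ and $\nu$ is the law of $x$ multiplied by an independent random sign. With these choices, define
$$\Gamma=\lim_{m\to\infty}\mathsf E\Big[\Big(\sum_{i\le m}z_i\Big)\Big(\sum_{j\le m}z_j'\Big)^T\,\Big|\,\mathcal E_m\Big].\tag{2}$$
The limit exists and is symmetric (Lemma B.2). It depends on the error distribution only through $\rho$.

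In the location model, $\Gamma$ reduces to a random walk quantity. Let $G_j$ be the partial sums of independent standard exponential variables, and put
$$\psi(\rho)=-\log P\Big(\sum_{j\le k}G_{2j-1}\ge\rho k^2\ \text{ for all }k\ge1\Big).$$

**Proposition 3.2** *In the location model, $\Gamma=\gamma(1+\omega-\gamma)$ with $\gamma=\rho\psi'(\rho)$. The function $\psi$ is convex on $(0,1)$, and*
$$(1+\rho)e^{-2\psi}\le1-\rho\le(1+\psi)e^{-2\psi},\qquad \gamma\le\frac{\omega(1+\psi)}{1+\psi+\rho}.\tag{3}$$

*Proof:* See Appendix B. □

## 4 Expansions of the distribution and variance

In the following constants, $f$ and its derivatives are evaluated at $q$. Put $\bar\lambda=1-\lambda$, $\kappa=C/\sigma^2$, $\mu_4=\mathsf E\,\varepsilon^4\mathbf 1(|\varepsilon|\le q)$, and
$$\begin{aligned}
c_2&=f'/f, & c_1&=c_2+\kappa q,\\
e_2&=f''/(2f), & e_1&=e_2+\kappa qc_2+\tfrac12\kappa^2q^2,\\
\bar e_2&=-f'/\bar\lambda, & \bar e_1&=\{f'-1/(2V)\}/\lambda .
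\end{aligned}$$
Here the indices 1 and 2 refer to retained and trimmed observations. Let $d_1=e_1-\bar e_1$, $d_2=e_2-\bar e_2$, $d=d_1-d_2$, and
$$\begin{aligned}
k_1&=\kappa\{c_1+q(2e_2-c_2^2)\}/(2f),\\
k_2&=(q^2f'-2C+2\kappa q^3f+\tfrac12\kappa^2\mu_4)/\sigma^2-\bar e_1,\\
k_3&=(1+qc_2)/C+\tfrac12(q^2/\sigma^2-1/\lambda).
\end{aligned}$$
The coefficients of the expansion are
$$\begin{aligned}
A_0&=\tfrac12\lambda\bar\lambda(k_1-q^2c_1^2/\sigma^2)+\tfrac12\omega(c_1^2+c_2^2),\\
A_1&=-\omega(\lambda d_1+\bar\lambda d_2)-\lambda\bar\lambda dk_3-\tfrac12k_2,\\
A_2&=(\tfrac12+\omega)\bar e_1-\tfrac12\omega(e_1+e_2)-\tfrac12k_2,\\
A_3&=\tfrac12(\lambda\bar\lambda d^2-\lambda\bar e_1^2-\bar\lambda\bar e_2^2),\\
A_4&=\tfrac13\kappa(qf''-f')+\tfrac12\kappa^2q^2f'+\tfrac13\kappa^3q^3f+\tfrac1{24}\kappa^4\mu_4 .
\end{aligned}$$
They define the polynomial
$$Q(t)=A_4\,\mathsf E(t^Tx)^4+A_3|t|^4+t^T\big\{(A_0+pA_1)I+A_2\Omega-\tfrac12\kappa^2q^2\Gamma\big\}t .$$
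Let $\bar Q$ be $Q$ minus its mean under $N(0,VI)$. The rounding of $h$ matters at order $1/n$, so we expand around the density $\varphi_n$ of $N(0,V_{h/n}I)$.

**Theorem 4.1** *Under Assumptions D, uniformly over all Borel sets $\mathcal S\subset\mathbb R^p$,*
$$P(T_n\in\mathcal S)=\int_{\mathcal S}\varphi_n(t)\Big\{1+\frac{\bar Q(t)}n\Big\}dt+o\Big(\frac1n\Big).$$
*In particular, the total variation distance between the law of $T_n$ and $N(0,VI)$ is $O(1/n)$.*

*Proof:* See Appendix C. □

Assumptions D do not guarantee that $\hat\beta_n$ has moments, so the variance is stated with a truncation far out in the tail.

**Theorem 4.2** *Under Assumptions D,*
$$\mathsf E\,T_nT_n^T\mathbf 1(|T_n|\le n)=V_{h/n}\,(I-D/n)+o(1/n),$$
*where*
$$D=\frac{q^2}{\sigma^2}\Gamma-12V^2A_4(\Omega+pI)-4(p+2)V^2A_3I-2V\{(A_0+pA_1)I+A_2\Omega\}.$$
*In the location model with $\mathsf E\,\varepsilon^4<\infty$, the indicator can be omitted.*

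*Proof:* See Appendix C. □

### 4.1 Implications

In the location model $\Omega=0$, and
$$D=q^2\Gamma/\sigma^2-12V^2(A_3+A_4)-2V(A_0+A_1).$$
Evaluating the formulas at $\lambda=\frac12$ gives the following values.

| | Normal | Double exponential |
|---|---|---|
| $q$ | 0.674490 | 0.693147 |
| $V$ | 14.020 | 2.8304 |
| $\rho$ | 0.857348 | 0.693147 |
| $A_0$ | 1.2344 | 1.5537 |
| $A_1$ | 0.3838 | −2.8108 |
| $A_3$ | −0.04698 | −0.11166 |
| $A_4$ | 0.01704 | 0.36648 |
| $D$ | $25.24+6.378\,\Gamma$ | $-17.381+7.211\,\Gamma$ |
| bounds on $\gamma$ | [1.89, 4.44] | [1.00, 1.66] |
| bounds on $\Gamma$ | [9.67, 12.29] | [2.258, 2.656] |

The last two rows follow from Proposition 3.2. By (3), $\psi(\rho)\ge\frac12\log\frac{1+\rho}{1-\rho}$, and $\psi(\rho_y)\le y$ at $\rho_y=1-(1+y)e^{-2y}$. By convexity, $\psi'(\rho)$ is at least the slope of the chord from $\rho_y$ to $\rho$. We use $y=1$ and $y=\frac12$, respectively. The upper bounds on $\gamma$ follow from (3) with $\psi(\rho)\le1.42$ and $\psi(\rho)\le0.92$. Consequently,
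$$86<D<104\quad\text{(normal)},\qquad -1.1<D<1.8\quad\text{(double exponential)}.$$

For normal errors, the correction $D/n$ still exceeds 20% at $n=400$, and the asymptotic variance overstates the true one to this order. For double exponential errors, the correction is below 6% at $n=30$. An asymptotic expansion gives no error bound at a given $n$, but both figures agree with the sample sizes quoted in the Introduction. Deleting the term in $\Gamma$ would give $D\approx25$ and $D\approx-17$, and most of the contrast would disappear.

The accuracy under double exponential errors comes from a cancellation in the variance and does not extend to the whole distribution. Since $A_3+A_4\neq0$ in both examples, the total variation rate $1/n$ is exact in both.

In regression with standard normal errors, $\kappa=1$ and $c_1=d_1=k_2=0$. Substitution gives $12VA_4+2A_2=1$ and $12VA_4+4VA_3+2A_1=1$. Hence
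$$D=-(8V^2A_3+2VA_0)I-V\,\mathsf E\,|x|^2xx^T+q^2V\,\Gamma ,$$
where the first term equals $39.26\,I$ at $\lambda=\frac12$.

## 5 Conclusion

Although its score is discontinuous and its objective function is not convex, LTS has an Edgeworth expansion whose first correction is of order $1/n$. This correction includes the effect of selecting the global minimum among nearby solutions of the normal equations. It accounts for the very different small-sample variances under normal and double exponential errors. The results concern the exact minimizer in a linear model with independent observations and symmetric errors. The nonlinear and dependent settings of Čížek (2004) are not covered.

## Appendix

By equivariance, $\beta^0=0$. The letters $c,c'$ denote positive constants, and bounds such as $O(n^{-K})$ hold for every $K$. "W.o.p." means with probability $1-O(n^{-K})$.

Consider regressors together with residuals having distinct absolute values. Let $U_1\le\dots\le U_n$ be the values of the distribution function of $|\varepsilon|$ at the ordered absolute residuals. Ranks up to $h-m$ form the *inner bulk* $H_1$, ranks above $h+m$ form the *outer bulk* $H_2$, and the other $2m$ observations form the *boundary*. The configuration is *regular* if
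$$\begin{gathered}
\max_i|x_i|\le m,\qquad |U_h-h/n|\le m/\sqrt n,\qquad U_{h+m}-U_{h-m+1}\le m^2/n,\\
\Big|\sum_{i\in H_k}\{\phi(x_i)-\mathsf E\phi(x)\}\Big|\le m^7\sqrt n
\end{gathered}\tag{4}$$
for $k=1,2$ and all monomials $\phi$ of degree two or four.

### A Proof of the local description

*Proof of Lemma 2.1:* We also show that the residual configuration at $\hat\beta_n$ is regular w.o.p. Put $\ell=m^{1/8}$. W.o.p., $\max_i|x_i|\le\ell$.

*1. Consistency and uniqueness.* For every $b$,
$$S_n(b)\ge\sum_{i=1}^n\min\{r_i^2(b),q^2\}-(n-h)q^2 .$$
At $b=0$ the two sides differ by $o(n)$ w.o.p. The function
$$\Lambda(a)=\mathsf E\min\{(\varepsilon-a)^2,q^2\}=\int_0^{q^2}P\{(\varepsilon-a)^2>u\}\,du$$
is nondecreasing in $|a|$ by D2, and $\Lambda''(0)=2C>0$. Thus $\Lambda(a)-\Lambda(0)\ge c\min(a^2,1)$. By D1, $\mathsf E\Lambda(x^Tb)-\Lambda(0)$ is bounded away from zero on $|b|\ge\varsigma$, for each $\varsigma>0$.

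The sets $\{|r(b)|\le s\}$ form a VC class. Their empirical probabilities therefore converge uniformly, with exponentially small probability of any fixed deviation. Hence, w.o.p., every minimizer of $S_n$ has $|b|<\varsigma$.

Take $\varsigma$ small. W.o.p., for all $|b|<\varsigma$ the $h$th absolute residual is close to $q$. Any set $H$ of $h$ smallest residuals then contains all $i$ with $|\varepsilon_i|\le q/4$ and $|x_i|\le q/(4\varsigma)$. So $X_H^TX_H\succeq cnI$, and all leverages in $H$ are below $1/4$.

Given the regressors, a subset with such leverages has almost surely distinct absolute residuals. Two different such subsets have different quadratic forms $RSS$, hence almost surely different values of $RSS$. W.o.p., the optimal subset is therefore unique and is a candidate. It is clearly $m$-stable.

*2. Increments.* For $\theta=(b,s)$, put $\chi_\theta=(x\,r(b),1)\,\mathbf 1(|r(b)|\le s)$. Let $\Psi_n(\theta)$ be its sum over the sample and $\Psi(\theta)$ its expectation. Given $x$, the expectations of $r(b)\mathbf 1(|r(b)|\le s)$ and of the indicator are Lipschitz functions of $(x^Tb,s)$ for bounded $s$, and they are smooth near $(0,q)$. By dominated convergence, as $\theta,\theta'\to\theta_0=(0,q)$,
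$$\Psi(\theta)-\Psi(\theta')=\operatorname{diag}(-CI,\,2f(q))\,(\theta-\theta')+o(|\theta-\theta'|).\tag{5}$$

Since $f$ is bounded, $\mathsf E\sup_{|\theta'-\theta|\le\delta}|\chi_{\theta'}-\chi_\theta|^k=O(\delta)$ for each $k\geq1$. Apply Rosenthal's moment inequality and Markov's inequality to all pairs of points of a grid of mesh $1/n$, and to the oscillation within each cell. There are polynomially many of these. Thus w.o.p., uniformly near $\theta_0$,
$$|\Psi_n(\theta)-\Psi_n(\theta')-n\{\Psi(\theta)-\Psi(\theta')\}|\le\ell\big(\sqrt{n|\theta-\theta'|}+1\big).\tag{6}$$
The last coordinate of (5) and (6) gives
$$cn(s'-s)-c'\ell^2\le\#\{i:s<|r_i(b)|\le s'\}\le c'\{n(s'-s)+\ell^2\}.\tag{7}$$

*3. Nearby candidates.* A candidate with $|b_H|<\varsigma$ and largest retained absolute residual $s$ solves $\Psi_n(b_H,s)=(0,h)$. W.o.p., $\Psi_n(\theta_0)=(0,h)+O(\ell\sqrt n)$. By (5) and (6), every such solution is within $O(\ell/\sqrt n)$ of $\theta_0$, and any two are within $O(\ell^2/n)$ of each other.

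If $H$ and $H'$ are two such candidates, every $i\in H\triangle H'$ therefore has $\big||r_i(b_H)|-s\big|=O(\ell^3/n)$. By (7), fewer than $m$ observations lie in this range. Thus $H'$ arises from $H$ by one of the exchanges in the definition of $m$-stability. Taking $H'$ optimal shows that an $m$-stable $H$ is optimal.

*4. Regularity.* The first line of (4) follows from the bound on $\max_i|x_i|$, step 3, and (7). The bulks differ from $\{i:|\varepsilon_i|\le q\}$ and its complement by $O(m^2\sqrt n)$ observations w.o.p., each contributing $O(m^4)$ to the sums in (4). Rosenthal's inequality bounds the sums over the two latter sets. □

### B Proofs for the exchange problem

We embed the model of Section 3 in a family. Fix a bounded function $\phi$ with $\int\phi\,d\nu=0$. For $\vartheta=(\alpha,\alpha',\epsilon,\epsilon')$ near $\vartheta_0=(1,1,0,0)$, multiply the $a_i$ by $\alpha$ and the $a_j'$ by $\alpha'$. Draw the two sequences of marks from $(1+\epsilon\phi)\nu$ and $(1+\epsilon'\phi)\nu$.

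**Lemma B.1** *Under the assumptions of Theorem 3.1, $P(\mathcal E_m\setminus\mathcal E)=O(m^{-K})$, uniformly for $\vartheta$ near $\vartheta_0$ and matrices near $J$.*

*Proof:* Translating all marks leaves (1) unchanged, so we may assume that $\nu$ is centred. We argue at $(\vartheta_0,J)$. The argument uses only moment bounds and the strict inequality $\Sigma\prec J^{-1}$, so it is uniform nearby. Consider the convex function
$$\Theta(v)=\sum_i(-v^Tz_i-a_i)_++\sum_j(v^Tz_j'-a_j')_+ .$$
Apart from the term $i=1$, which is at most $|v||z_1|$, it is compound Poisson with $k$th cumulant $\mathsf E|v^Tz|^{k+1}/(k+1)$. This part has mean $\frac12v^T\Sigma v$, and its central moment of order $2k$ is $O(|v|^{3k})$ for $|v|\ge1$.

Cover the shell $1\le|v|\le2$ by finitely many small cubes and dilate them by $r$. On each cube, $\Theta$ is largest at a vertex. Markov's inequality at the vertices shows that
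$$\Theta(v)<\tfrac12v^TJ^{-1}v\tag{8}$$
throughout $r\le|v|\le2r$, with probability $1-O(r^{-K})$. Summing over dyadic $r$, we find that (8) holds for all $|v|\ge R$, where $R\geq1$ has all moments.

Suppose an exchange violates (1), and put $v=J(\sum_{\mathcal B}z_j'-\sum_{\mathcal A}z_i)$. Its terms in $\Theta(v)$, taken without positive parts, add up to more than $\frac12v^TJ^{-1}v$. Hence $|v|<R$, and none of these terms is below $-\Theta(v)$. By convexity, $\Theta(v)\le cR^2$. Every point of the exchange, with position $a$ and mark $z$, thus satisfies
$$a\le R|z|+cR^2.\tag{9}$$
Except with probability $O(m^{-K})$, we have $R\le m^{1/4}$, and every point with index $i>m$ has $a\ge i/2$ and $|z|\le i^{1/2}$. For large $m$, such points fail (9). □

*Proof of Theorem 3.1:* We first solve a periodic version exactly. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. from the centred law $\nu$. Let $w\in\mathbb R^N$ have one randomly chosen coordinate equal to $N$, and the others independent and uniform on $(0,N)$. Place a point with mark $\zeta_k$ at each $w_k+lN$, $l\in\mathbb Z$. The points in $(-\infty,0]$ play the role of the $-a_i$, and the others that of the $a_j'$. Let $\mathcal E^N$ be the resulting event (1).

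For an exchange, let $\xi_k$ be the number of points of class $k$ in $\mathcal B$ minus their number in $\mathcal A$. Then $\xi$ belongs to the lattice $\mathbb L=\mathbb Z^N\cap\mathbb H$, where $\mathbb H=\{\sum_k\xi_k=0\}$. For given $\xi\ne0$, the smallest left side of (1) is
$$\sum_k\{w_k\xi_k+\tfrac12N\xi_k(\xi_k-1)\}=w^T\xi+\tfrac12N|\xi|^2 .$$
Let $Z$ have rows $(\zeta_k-\bar\zeta)^T$, and put $\mathcal K=I_N-ZJZ^T/N$. Then $\mathcal E^N$ says that
$$w^T\xi+\tfrac12N\xi^T\mathcal K\xi\ge0\quad\text{for all }\xi\in\mathbb L.\tag{10}$$
Only the projection of $w$ on $\mathbb H$ matters here. The matrix $\mathcal K$ preserves $\mathbb H$ and fixes its normal vector.

When $\mathcal K$ is positive definite, the solution set of (10) in $\mathbb H$ is the image under $-N\mathcal K$ of the Voronoi cell of $\mathbb L$ for the quadratic form $\mathcal K$. The lattice translates of this cell tile $\mathbb H$, so its volume does not depend on $\mathcal K$. The volume of the solution set is therefore proportional to $\det\mathcal K$.

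For $J=0$, the solution set is $\{\max_kw_k-\min_kw_k\le N\}$. It contains the solution set for $J$, and the projection of $w$ is uniformly distributed on it. Thus, whenever $\mathcal K$ is positive definite,
$$P(\mathcal E^N\mid\zeta)=\det\mathcal K=\det(I-JZ^TZ/N).$$
By the law of large numbers, $P(\mathcal E^N)\to\det(I-J\Sigma)$.

For fixed $m$, the first $m$ marked points on each side converge in total variation to those of Section 3. It remains to show that the largest index in a violating exchange is tight as $N\to\infty$.

Put $y=v^T\zeta_k$. Class $k$ contributes at most $|y|+y^2/(2N)$ to $\Theta(v)$. For uniform $w_k$, the conditional mean of this contribution is $y^2/(2N)$. Hence $\operatorname{var}\Theta(v)=O(|v|^3+|v|^4/N)$ for $|v|\ge1$, and (8) fails on the shell of radius $r$ with probability $O(1/r+1/N)$. There are $O(\log N)$ dyadic shells below $N^2$. For $|v|\ge N^2$, the bound $|y|+y^2/(2N)$ gives (8) with probability tending to one. So $R$ is tight.

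For fixed $r$, the expected number of points with $L<a\le r|z|+cr^2$ is at most $2\,\mathsf E(r|z|+cr^2-L)_++o(1)$, which is small for large $L$. The number of points with $a\le L$ is tight. By (9), so is the largest index. □

From now on, $\nu$ is the law of the randomly signed regressor. Let $\mathsf E_m$ denote expectation given $\mathcal E_m$, at $\vartheta_0$ and $J=\rho I$. Write $\pi(\alpha,\alpha',J)$ for $P(\mathcal E)$ at $\epsilon=\epsilon'=0$.

**Lemma B.2** *The limit (2) exists and is symmetric. There are numbers $\eta,\eta'$ with $\eta+\eta'=p\omega$ such that the following hold.*

*(i) The function $\log\pi$ is differentiable at $(1,1,\rho I)$, with differential $\eta\,d\alpha+\eta'd\alpha'-\operatorname{tr}(dJ)/(1-\rho)$.*

*(ii) $\mathsf E_ma_m-(m-1)\to\eta$ and $\mathsf E_ma_m'-m\to\eta'$.*

*(iii) For either sequence of marks,*
$$\mathsf E_m\sum_{i\le m}\{(t^Tz_i)^2-|t|^2\}\to-\tfrac12\omega\,t^T\Omega t,\qquad
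\mathsf E_m\sum_{i<k\le m}(t^Tz_i)(t^Tz_k)\to\tfrac12(\omega|t|^2-t^T\Gamma t).$$

*Proof:* The event $\mathcal E_m\setminus\mathcal E_{m+1}$ depends on $O(m)$ independent spacings and marks. The first two $\vartheta$-derivatives of its probability are expectations of its indicator times score terms with $L^2$-norm $O(m^2)$. By Lemma B.1 and the Cauchy–Schwarz inequality, they are $O(m^{-K})$.

Thus $P(\mathcal E_m)\to P(\mathcal E)$ together with two $\vartheta$-derivatives, locally uniformly in $(\vartheta,J)$, and the limiting derivatives are jointly continuous. Theorem 3.1 gives $\pi(\alpha,\alpha,J)=\det(I-J/\alpha)$. This proves (i) and $\eta+\eta'=p\omega$. The scores for $\alpha$ and $\alpha'$ are $a_m-(m-1)$ and $a_m'-m$, which proves (ii).

Next take $\epsilon=\epsilon'$. The marks then have covariance matrix
$$I+\epsilon\,\mathsf E[\phi(z)zz^T]-\epsilon^2\,\mathsf E[\phi(z)z]\,\mathsf E[\phi(z)z]^T .$$
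Compare the coefficients of $\epsilon$ and $\epsilon^2$ in Theorem 3.1.

- For even $\phi$, the $\mathsf E_m$-mean of the sum of $\phi$ over all $2m$ marks tends to $-\omega\,\mathsf E[\phi(z)|z|^2]$.
- For odd $\phi$, the $\mathsf E_m$-mean of the sum of products of $\phi$ over all unordered pairs of marks tends to $\omega|\mathsf E[\phi(z)z]|^2$.

Let $N_m$ be one of these sums or an entry of the product in (2). It is a martingale in $m$ with $L^2$-norm $O(m)$, and
$$\mathsf E\,\mathbf 1_{\mathcal E_m}N_m-\mathsf E\,\mathbf 1_{\mathcal E_{m+1}}N_{m+1}=\mathsf E\,\mathbf 1_{\mathcal E_m\setminus\mathcal E_{m+1}}N_{m+1}=O(m^{-K}),$$
uniformly over bounded sets of $\phi$ in $L^2(\nu)$. So the limit (2) exists, and the two identities extend to $\phi(z)=(t^Tz)^2-|t|^2$ and $\phi(z)=t^Tz$.

Finally, interchanging $(a_i,z_i)$ with $(a_i'-a_1',z_i')$ while keeping $a_1'$ preserves both the law and $\mathcal E_m$. This gives (iii) and the symmetry of $\Gamma$. □

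*Proof of Proposition 3.2:* Put $g_1=e^{-\psi}$, and define $g_2$ in the same way with $G_{2j}$ in place of $G_{2j-1}$. For $\rho<1$, the $k$th inequality fails with exponentially small probability, and $\rho$ can be absorbed into the scale of the spacings. The argument of Lemma B.2 thus shows that $g_1$ and $g_2$ are twice differentiable.

The marks are now $\pm1$. The cheapest exchange with $\sum_{\mathcal B}z_j'-\sum_{\mathcal A}z_i=2k>0$ uses the first $k$ retained points with mark $-1$ and the first $k$ trimmed points with mark $+1$. Negative differences use the two other streams of points. Given $z_1$, the four streams are independent.

Let $P(z_i=-1)=P(z_j'=1)=(1+\epsilon)/2$, and put $\rho_\pm=\rho(1\pm\epsilon)$. Conditioning on $z_1$ gives
$$P(\mathcal E)=\tfrac{1+\epsilon}2\,g_1(\rho_+)g_2(\rho_-)+\tfrac{1-\epsilon}2\,g_1(\rho_-)g_2(\rho_+).\tag{11}$$
At $\epsilon=0$, Theorem 3.1 gives $g_1g_2=1-\rho$. Put $\gamma_k=-\rho g_k'/g_k$, so that $\gamma_1=\gamma$ and $\gamma_1+\gamma_2=\omega$.

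Because $(g_1g_2)''=0$, the coefficient of $\epsilon^2$ in (11), divided by $1-\rho$, is $\gamma_2-\gamma_1-2\gamma_1\gamma_2$. By Lemma B.2, it also equals $\omega-2\Gamma$: pairs within a sequence contribute $\omega-\Gamma$, and pairs across the two sequences contribute $-\Gamma$. Hence $\Gamma=\gamma_1(1+\gamma_2)$.

The inequalities defining $g_1$ are jointly linear in $\rho$ and the spacings. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to finitely many inequalities and passing to the limit shows that $\psi$ is convex.

Now put
$$Y=\sup_k k^{-1}\Big\{\rho k^2-\sum_{j\le k}(G_{2j-1}-G_1)\Big\}\ge\rho .$$
Then $g_1=\mathsf Ee^{-Y}$ and $g_2=\mathsf E(1+Y)e^{-Y}$. Under the weight $e^{-Y}/g_1$, the mean of $Y$ is at least $\rho$ and, by Jensen's inequality, at most $\psi$. Thus $1+\rho\le g_2/g_1\le1+\psi$, which is the first part of (3).

If $Y'$ corresponds to $\rho'>\rho$, then
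$$g_2(\rho)-g_2(\rho')=\mathsf E\int_Y^{Y'}ye^{-y}dy\ge\rho\{g_1(\rho)-g_1(\rho')\}.$$
Hence $\gamma_2\ge\rho\gamma_1/(1+\psi)$, which gives the second part. □

### C Proofs of the expansions

*Proof of Theorem 4.1:* In this proof, $\lambda$ stands for $h/n$, and the explicit constants are evaluated there. This changes them by $O(1/n)$. Put $b=t/\sqrt n$ and $\tau=|t|^2$.

We write $\tilde O(s_n)$ for a quantity bounded by $cm^ks_n$ on regular configurations, uniformly in $|t|\le m$, with $k$ independent of $\epsilon_0$. Only finitely many exponents $k$ occur. We take $\epsilon_0$ so small that $\tilde O(n^{-1/2})=o(1)$.

*1. An exact intensity.* Let $\mathcal M_n(\mathcal S)$ be the expected number of regular $m$-stable candidates with $\sqrt n\,b_H\in\mathcal S\cap\{|t|\le m\}$. Every candidate has the form $\{i:|r_i(b)|\le s\}$, so there are $O(n^{p+1})$ candidates. By Appendix A,
$$\sup_{\mathcal S}|P(T_n\in\mathcal S)-\mathcal M_n(\mathcal S)|=O(n^{-K}).\tag{12}$$

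If $H'$ arises from $H$ by exchanging $\mathcal A$ for $\mathcal B$, then, with residuals taken at $b_H$,
$$RSS(H')-RSS(H)=\sum_{\mathcal B}r_j^2-\sum_{\mathcal A}r_i^2-\Big\|\sum_{\mathcal B}x_jr_j-\sum_{\mathcal A}x_ir_i\Big\|^2_{(X_{H'}^TX_{H'})^{-1}} .\tag{13}$$
So regularity and $m$-stability depend only on the regressors, the assignment of observations to bulks and boundary ranks, and the boundary residuals. Denote these two conditions by $\mathcal R$ and $\mathcal G$.

Fix the regressors and an assignment, and put $M=X_H^TX_H$. Write $\varepsilon=r+Xb$ with $X_H^Tr_H=0$. Lebesgue measure becomes $\det M\,db\,\delta_0(X_H^Tr_H)\,dr$, where the last factor is surface measure on the constraint divided by $(\det M)^{1/2}$. On the constraint, we may multiply the density $\prod_if(r_i+x_i^Tb)$ by $\exp(\kappa\sum_Hr_ix_i^Tb)=1$.

Now integrate out the bulk residuals and sum over assignments. The result is an expectation over a sample $(x_i,\varepsilon_i)$ from the model, ranked by $|\varepsilon_i|$, with the errors in the role of residuals. Indeed, for a fixed assignment the boundary errors of that sample have density
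$$U_-^{h-m}(1-U_+)^{n-h-m}\prod_{\text{boundary}}f(\varepsilon_i),\qquad U_-=U_{h-m+1},\quad U_+=U_{h+m}.$$
Thus, on $|t|\le m$, the measure $\mathcal M_n$ has density
$$p_n(t)=n^{-p/2}\,\mathsf E\big[\mathbf 1_{\mathcal R\cap\mathcal G}\,\det M\;\Pi_0\Pi_1\Pi_2\;w_b(-\Phi)\big].\tag{14}$$
Here $\Phi=\sum_{H\setminus H_1}x_i\varepsilon_i$ and, with $\xi_i=x_i^Tb$,
$$\Pi_0=e^{\kappa b^T\Phi}\prod_{\text{boundary}}\frac{f(\varepsilon_i+\xi_i)}{f(\varepsilon_i)},\qquad \Pi_1=\prod_{H_1}L_1(\xi_i,U_-),\qquad \Pi_2=\prod_{H_2}L_2(\xi_i,U_+),$$
$$L_1(\xi,u)=\frac1u\int_{|r|<q_u}f(r+\xi)e^{\kappa\xi r}dr,\qquad L_2(\xi,u)=\frac1{1-u}\int_{|r|>q_u}f(r+\xi)\,dr .$$
The function $w_b$ is the density of $\sum_{H_1}x_i\tilde r_i$, where the $\tilde r_i$ are independent with densities proportional to $f(r+\xi_i)e^{\kappa\xi_ir}$ on $|r|<q_{U_-}$. On $\mathcal R$, the regressors in $H_1$ contain two disjoint bases. The surface integral is therefore a convolution of bounded densities and gives the continuous version of $w_b$.

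The model sample is regular w.o.p. Let $\tilde{\mathsf E}$ be expectation with weight proportional to $W=\mathbf 1_{\mathcal R\cap\mathcal G}\det M\,w_0(-\Phi)$. Then
$$p_n(t)/p_n(0)=\tilde{\mathsf E}\big[\Pi_0\Pi_1\Pi_2\,w_b(-\Phi)/w_0(-\Phi)\big].\tag{15}$$
Call a term *odd* if it changes sign when all boundary errors do. The law and $W$ are invariant under this change, so odd terms have $\tilde{\mathsf E}$-mean zero.

*2. Independent coordinates.* Put $\delta=U_h-\lambda$. As $U_h$ has a beta distribution, $n\mathsf E\delta=-\lambda+o(1)$ and $n\mathsf E\delta^2=\lambda\bar\lambda+o(1)$. The variables
$$(h-i)\log\frac{U_{h+1-i}}{U_{h-i}},\qquad (n-h+1-j)\log\frac{1-U_{h+j-1}}{1-U_{h+j}}\qquad(i,j\ge1)$$
are independent standard exponentials, independent of $U_h$. Use them as the spacings of $(a_i)$ and $(a_j')$. For $i,j\le m$,
$$U_h-U_{h+1-i}=\frac{U_ha_i}{h}+\tilde O(n^{-2}),\qquad U_{h+j}-U_h=\frac{(1-U_h)a_j'}{n-h}+\tilde O(n^{-2}).\tag{16}$$
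Let $z_i,z_j'$ be the corresponding values of $\operatorname{sgn}(\varepsilon)\,x$, and put
$$Y_k=\frac1n\sum_{H_k}\{(t^Tx_i)^2-\tau\},\qquad \Delta=\frac1h\sum_{H_1}(x_ix_i^T-I).$$
The variable $\delta$, the spacings, the marks, and the regressors in each of the two bulks are mutually independent.

*3. The three products.* The functions $L_k$ are even in $\xi$. They are smooth near $(0,\lambda)$, as the substitution $y=r+\xi$ shows. Taylor expansion and integration by parts give
$$\begin{aligned}
uL_1&=u+\{f'(q_u)-\kappa C_u+\tfrac12\kappa^2\sigma_u^2\}\xi^2+\{A_4+\tfrac1{12}f'''(q)\}\xi^4+O(|u-\lambda|\xi^4+\xi^6),\\
(1-u)L_2&=1-u-f'(q_u)\xi^2-\tfrac1{12}f'''(q)\xi^4+O(|u-\lambda|\xi^4+\xi^6).
\end{aligned}$$
After that substitution, the coefficients involve only truncated moments of $f$ and its derivatives at $\pm q_u$. They may therefore be computed as if $f$ were smooth everywhere.

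The $u$-derivatives of $q_u$, $C_u$, and $\sigma_u^2$ are $1/\{2f(q_u)\}$, $-q_uf'(q_u)/f(q_u)$, and $q_u^2$. At $u=\lambda$, the two coefficients of $\xi^2$ thus have values $\lambda\bar e_1$ and $\bar\lambda\bar e_2$, whose sum is $-1/(2V)$. Their first derivatives are $e_1$ and $-e_2$, and their second derivatives add up to $k_1$. Put $\Xi=\bar e_1Y_1+\bar e_2Y_2+d\,\tau\delta$. By (4) and (16),
$$\begin{aligned}
\log\Pi_1\Pi_2={}&-\frac\tau{2V}+\Xi+\frac1n\big(A_4-\tfrac12\lambda\bar e_1^2-\tfrac12\bar\lambda\bar e_2^2\big)\mathsf E(t^Tx)^4\\
&+\Big(\frac{k_1}2-\frac{d_1}\lambda-\frac{d_2}{\bar\lambda}\Big)\tau\delta^2+\Big(\frac{d_1Y_1}\lambda-\frac{d_2Y_2}{\bar\lambda}\Big)\delta\\
&-\frac\tau n\big(m\bar e_1+m\bar e_2+d_1a_m+d_2a_m'\big)+\tilde O(n^{-3/2}).
\end{aligned}\tag{17}$$
Write $\zeta_i=t^Tz_i$ and $\zeta_j'=t^Tz_j'$. Up to an odd term of size $\tilde O(n^{-1/2})$ and an error $\tilde O(n^{-3/2})$,
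$$\Pi_0=1+\frac1n\Big(e_1\sum_i\zeta_i^2+e_2\sum_j\zeta_j'^2\Big)+\frac1n\Big(c_1^2\sum_{i<k}\zeta_i\zeta_k+c_2^2\sum_{j<l}\zeta_j'\zeta_l'+c_1c_2\sum_{i,j}\zeta_i\zeta_j'\Big).\tag{18}$$

*4. The density $w_b$.* The same Taylor expansion, at $u=U_-$, gives
$$\mathsf E\tilde r_i=\xi_i\frac{\kappa\sigma_u^2-C_u}u+O(|\xi_i|^3),\qquad \operatorname{var}\tilde r_i=\frac{\sigma_u^2}u\big\{1+k_2\xi_i^2+\tilde O(n^{-3/2})\big\}.$$
The third cumulant of $\tilde r_i$ is $O(|\xi_i|)$. The function $\kappa\sigma_u^2-C_u$ vanishes at $\lambda$ and has derivative $qc_1$ there. So $w_b$ has mean $\mu(b)=\sqrt n\,qc_1\delta\,t+\tilde O(n^{-1/2})$ and covariance matrix $\Sigma_b=n\sigma^2\{I+\tilde O(n^{-1/2})\}$.

The densities of the $\tilde r_i$ have uniformly bounded support and total variation. Their characteristic functions are therefore at most $(1+s^2)^{-c}$ in modulus at frequency $s$. By (4) and the Paley–Zygmund inequality, for each unit vector $e$ at least $cn$ indices in $H_1$ have $|e^Tx_i|\ge c$. The Fourier transform of $w_b$ at $v$ is thus at most $(1+c|v|^2)^{-cn}$ in modulus, and inversion may be restricted to $|v|\le m/\sqrt n$.

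On this range, $v^T(\mu(b)+\Phi)=\tilde O(n^{-1/2})$. The third cumulant term is $\tilde O(1/n)$ and antisymmetric in $v$. Up to $\tilde O(n^{-3/2})$, the fourth cumulant term is nonrandom and free of $t$. The remainder is $\tilde O(n^{-3/2})$. Integration gives
$$w_b(-\Phi)=c_n(\det\Sigma_b)^{-1/2}\Big\{1-\frac{|\mu(b)+\Phi|^2}{2n\sigma^2}+\tilde O(n^{-3/2})\Big\},\tag{19}$$
where $c_n$ is nonrandom and free of $t$. Up to an odd term of size $\tilde O(1/n)$ and an error $\tilde O(n^{-3/2})$, it follows that
$$\frac{w_b(-\Phi)}{w_0(-\Phi)}=1-\frac{k_2}{2n}(t^T\Omega t+p\tau)-\frac{q^2c_1^2}{2\sigma^2}\tau\delta^2 .\tag{20}$$

*5. The weight.* Put $s=q_{U_h}$ and
$$\alpha=\frac{U_h}\lambda,\qquad\alpha'=\frac{1-U_h}{\bar\lambda},\qquad J=\frac{2sf(s)}\lambda(I+\Delta)^{-1}.$$
If the conditions of (4) on $U_h$ or the bulks fail, use $(1,1,\rho I)$ instead. These parameters are independent of the spacings and marks. By (16), expression (13) multiplied by $nf(s)/s$ equals
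$$\alpha\sum_{\mathcal A}a_i+\alpha'\sum_{\mathcal B}a_j'-\frac12\Big\|\sum_{\mathcal B}z_j'-\sum_{\mathcal A}z_i\Big\|_J^2+\tilde O(1/n),$$
uniformly over exchanges.

Given all other coordinates, the event $\mathcal E_m$ with these parameters says that $a_1'$ exceeds a threshold. On $\mathcal R$, it can differ from $\mathcal G$ only if $a_1'$ is within $\tilde O(1/n)$ of that threshold. This has probability $\tilde O(1/n)$. By (19), $W$ is proportional to
$$\mathbf 1_{\mathcal R\cap\mathcal G}\Big\{1+\tfrac12\operatorname{tr}\Delta-\tfrac p2\big(q^2/\sigma^2-1/\lambda\big)\delta+\tilde O(1/n)\Big\}.$$

This has two consequences. First, consider the terms of size $\tilde O(1/n)$ in (17), (18), and (20). The threshold argument lets us replace the parameters by their limits, changing the event with probability $\tilde O(n^{-1/2})$. Up to $\tilde O(n^{-3/2})$, the $\tilde{\mathsf E}$-means of these terms are therefore obtained by applying $\mathsf E_m$ to the spacings and marks, and ordinary expectation to $\delta,Y_1,Y_2$.

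Second, for the term $\Xi$, integrate out the spacings and marks. By Lemmas B.1 and B.2(i), the remaining weight is proportional to
$$1+(\tfrac12+\omega)\operatorname{tr}\Delta+\Big(\frac\eta\lambda-\frac{\eta'}{\bar\lambda}-pk_3\Big)\delta+o(|\delta|+\|\Delta\|)+\tilde O(1/n).$$
The variables $\sqrt n\,\delta$, $\sqrt n\,\Delta$, and $\sqrt n\,Y_k/\tau$ have bounded moments of all orders. Hence
$$\begin{gathered}
n\tilde{\mathsf E}\delta=-\lambda+\bar\lambda\eta-\lambda\eta'-p\lambda\bar\lambda k_3+o(1),\\
n\tilde{\mathsf E}Y_1=(\tfrac12+\omega)t^T\Omega t+o(1)\tau,\qquad n\tilde{\mathsf E}Y_2=o(1)\tau.
\end{gathered}$$

*6. Collecting terms.* Insert (17), (18), and (20) into (15), factor out $e^{-\tau/(2V)}$, and discard the odd terms. Step 5 and Lemma B.2 give the following coefficients of $1/n$, each with error $o(1)(1+|t|^4)$.

| Terms | Contribution |
|---|---|
| $\Xi$ | $(\frac12+\omega)\bar e_1t^T\Omega t+d(-\lambda+\bar\lambda\eta-\lambda\eta'-p\lambda\bar\lambda k_3)\tau$ |
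| $\frac12\Xi^2$ and the quartic term of (17) | $A_4\mathsf E(t^Tx)^4+A_3\tau^2$ |
| second line of (17) | $(\frac12\lambda\bar\lambda k_1-\bar\lambda d_1-\lambda d_2)\tau$ |
| third line of (17) and the squares in (18) | $(d_1-d_1\eta-d_2\eta')\tau-\frac12\omega(e_1+e_2)t^T\Omega t$ |
| cross products in (18) | $\frac12\omega(c_1^2+c_2^2)\tau-\frac12(c_1-c_2)^2t^T\Gamma t$ |
| (20) | $-\frac12k_2(t^T\Omega t+p\tau)-\frac12\lambda\bar\lambda q^2c_1^2\tau/\sigma^2$ |

In the fourth row, the terms proportional to $m$ cancel because $e_k=\bar e_k+d_k$. In the total, $\eta$ and $\eta'$ have the same coefficient $-(\lambda d_1+\bar\lambda d_2)\tau$, so only $\eta+\eta'=p\omega$ enters. Also $-\lambda d-\bar\lambda d_1-\lambda d_2+d_1=0$ and $c_1-c_2=\kappa q$. The rows therefore add up to $Q(t)$.

By (12), $p_n$ has total mass $1+O(n^{-K})$, which determines $p_n(0)$. Uniformly in $|t|\le m$, we obtain
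$$p_n(t)=\varphi_n(t)\big\{1+\bar Q(t)/n+o(1/n)(1+|t|^4)\big\}.\tag{21}$$
The Gaussian integrals over $|t|>m$ are $O(n^{-K})$, so (12) and (21) prove the theorem. □

*Proof of Theorem 4.2:* By (12), the truncated second moment differs from $\int tt^Tp_n(t)\,dt$ by $O(n^{2-K})$. For $t\sim N(0,VI)$, integration by parts gives $\mathsf E\,tt^T\bar Q(t)=V^2\,\mathsf E\nabla^2Q(t)$. The expected Hessians of $\mathsf E(t^Tx)^4$ and $|t|^4$ are $12V(\Omega+pI)$ and $4(p+2)VI$. Since $V\kappa^2=1/\sigma^2$, (21) yields the stated matrix $D$.

In the location model, $|T_n|\le\sqrt n\max_i|\varepsilon_i|$, so $\mathsf ET_n^4=O(n^3)$. As $P(|T_n|>n)=O(n^{-K})$, the Cauchy–Schwarz inequality removes the truncation. □
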